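# The VC Dimension of Classifiers with k Boundary Pieces: Rigidity in Three Dimensions and Its Failure in Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of affine pieces of the decision boundary has been proposed as a complexity measure for ReLU classifiers. We study how much data is needed to learn a classifier whose boundary consists of $k$ non-overlapping convex pieces, with no restriction on the network. The VC dimension of this class is $\Theta(k)$ in the plane and $\Theta(k\log k)$ in three dimensions. The three-dimensional upper bound rests on a uniqueness theorem: a polyhedron with convex faces, of any topology, is determined by its oriented face planes and three marked points on each face. In higher dimensions, counting parameters gives the wrong answer. Although the $k$ hyperplanes have only $O(k)$ coefficients, the VC dimension is $\Omega(k^{4/3})$ in dimension eight and $\Omega(k^{3/2-\varepsilon})$ in every sufficiently large fixed dimension. As a by-product, networks of small depth need superlinearly many weights to represent some functions with $q$ non-overlapping convex regions.

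## 1 Background

The predictions of a classifier depend only on its decision boundary. Piwek, Klukowski and Hu (2023) therefore argued that regularization should target the boundary rather than the function defining it. For ReLU networks they proposed the number of boundary pieces, gave a tropical algorithm for computing it, and observed on planar data that robust training reduces it. They left open how well this count serves as a complexity measure.

Learning theory supplies a test. If the true classifier has $k$ boundary pieces, how many samples are needed to learn it? The answer is governed by the VC dimension of the class of all such classifiers.

There is a natural guess. The pieces lie on $k$ hyperplanes, which have about $dk$ coefficients in $\mathbb R^d$, so one expects $O(dk\log k)$. However, the hyperplanes do not say where each piece ends. We show that this extra information is small in dimensions two and three. From dimension eight on, it can exceed the information in the hyperplanes by a power of $k$.

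## 2 Boundary Pieces as a Complexity Measure

We write $[n]=\{1,\dots,n\}$. Implicit constants depend only on the dimension.

### 2.1 From Network to Boundary

A *classifier* is a finite union $S\subseteq\mathbb R^d$ of $d$-dimensional closed convex polyhedra. Each classifier equals $\{f\ge0\}$ for a ReLU network $f$ with zero set $\partial S$. Indeed, the signed maximum-norm distance to $\partial S$ is continuous and piecewise affine, and all such functions are networks (Arora et al., 2018).

**Definition 1.** A point of $\partial S$ is *flat* if $S$ coincides near it with a closed half-space, called its *side*. A *piece* is a $(d-1)$-dimensional closed convex polyhedron whose relative interior consists of flat points. Pieces are *non-overlapping* if their relative interiors are disjoint. Let $\kappa(S)$ be the least number of non-overlapping pieces with union $\partial S$, and put
$$V_d(k)=\operatorname{VCdim}\{S\subseteq\mathbb R^d:\kappa(S)\le k\}.$$

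The number $\kappa$ depends only on the classifier. In the nondegenerate case, the cells counted by Piwek et al. are non-overlapping pieces, so their count is an upper bound on $\kappa$. Taking cylinders shows that $V_d(k)$ is nondecreasing in $d$, and clearly $V_1(k)\ge k$.

### 2.2 Measuring Capacity

For convex polyhedra with $k$ facets, the VC dimension is $\Theta(k)$ in dimensions two and three (Dobkin and Gunopulos, 1995). It is $\Theta(dk\log k)$ for $d\ge4$ (Blumer et al., 1989; Csikós et al., 2019). Here the oriented hyperplanes determine the set.

Without convexity, one can list the adjacencies between pieces, but there may be many. A surface in $\mathbb R^3$ with $k$ strictly convex faces can have $\Omega(k\log k)$ edges (McMullen et al., 1983). The upper bound of Arseneva et al. (2021) is $O(k^{9/5})$, so this route does not give a nearly linear bound.

For networks, Bartlett et al. (2019) bound the VC dimension through the architecture, and Hu et al. (2020) use boundary pieces in a teacher–student analysis. A function with $q$ convex regions can be represented with $O(q^2)$ neurons and depth $O(\log q)$ (Chen et al., 2022). In the plane, $O(q)$ parameters suffice (Zanotti, 2025). We know of no earlier lower bound above order $k\log k$ for non-overlapping convex pieces in fixed dimension.

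### 2.3 Contributions

**Theorem 2.** *As $k\to\infty$:*

1. $V_d(k)=\Theta(k)$ *for* $d\le2$;
2. $V_3(k)=\Theta(k\log k)$;
3. $V_d(k)=\Omega(k^{4/3})$ *for* $d\ge8$;
4. $V_d(k)=\Omega(k^{3/2-13/\sqrt d})$ *and* $V_d(k)=O(k^2\log k)$ *for every* $d$.

Suppose the labels come from a classifier with at most $k$ pieces. Standard VC theory (Blumer et al., 1989; Ehrenfeucht et al., 1989) gives two consequences.

- For $d\le3$, a network that fits $n$ samples with the least $\kappa$ has error $O(k\log k\log n/n)$ with high probability, whatever its width, depth and weights.
- For $d\ge8$, every learner needs $\Omega(k^{4/3})$ samples to reach a small constant error on some distribution.

## 3 Sample Complexity of ReLU Classifiers

Theorem 2 follows from the propositions of this section. Their proofs are in the appendix. We start with the bound obtained by describing every piece in full.

**Proposition 3.** $V_d(k)=O(k^2\log k)$.

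The next example shows why the hyperplanes alone are not enough.

**Example 4 (Pinwheel).** Let $S=\{x\ge1,\ y\ge-1\}\cup\{x\le-1,\ y\le1\}$. Both $S$ and $S\cup[-1,1]^2$ have four pieces, on the same four oriented lines. Adding the square lengthens two pieces and shortens the other two, so the square carries a free bit.

### 3.1 The Plane

Planar separators allow a boundary to be encoded recursively, which removes the usual logarithm.

**Proposition 5.** $V_2(k)=O(k)$.

### 3.2 Three Dimensions

Fix a linear *height* function on $\mathbb R^3$. It is *generic* for a set of planes if none of the planes, and none of their lines of intersection, is horizontal.

**Definition 6.** A *chord* of $S$ is a maximal horizontal open segment of flat points. A point is *common* to two classifiers if it is flat for both, with the same side.

**Proposition 7 (Rigidity).** *Let $S_0,S_1\subset\mathbb R^3$ be bounded classifiers. Let the height be generic for a finite set of planes covering both boundaries. If every chord of $S_0$ and every chord of $S_1$ contains a common point, then $S_0=S_1$.*

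The proof shows that horizontal slices can differ only by pinwheels. The sides of a pinwheel depend affinely on the height, so it cannot both appear and disappear.

The hypothesis holds whenever corresponding pieces share their side, their lowest point, their highest point and one interior point. No adjacencies need to be recorded.

**Proposition 8.** $V_3(k)=O(k\log k)$.

For the matching bound we use dyadic rectangles, as Pach and Tardos (2013) and Csikós et al. (2019) do in $\mathbb R^4$. Disjoint prisms let us realize the idea in $\mathbb R^3$.

**Proposition 9.** $V_3(5\cdot2^m)\ge m2^{m-1}$ *for all* $m\ge1$.

### 3.3 Eight Dimensions

In higher dimensions, one convex piece can take part in many independent pinwheels.

**Proposition 10.** *There are $n^4$ points of $\mathbb R^8$ on which every pattern of values $\pm\frac12$ is attained by a continuous function $f$ with the following properties.*

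- *There are at most $72(2n+2)^3$ convex polyhedra with disjoint interiors that cover $\mathbb R^8$, and $f$ is affine on each.*
- *For a fixed vector $v$, we have $f(x+sv)=f(x)+s$ for all $x$ and $s$.*

*Consequently $V_8(k)=\Omega(k^{4/3})$.*

By the second property, these decision boundaries are Lipschitz graphs over a hyperplane. The excess capacity therefore does not come from complicated topology.

**Corollary 11.** *For each large $q$, some continuous function on $\mathbb R^8$ with at most $q$ non-overlapping convex affine regions has the following property. Every ReLU network computing it with $W$ parameters and $L$ layers has $WL=\Omega(q^{4/3}/\log q)$.*

### 3.4 High Dimensions

To raise the exponent, we first build a three-dimensional switch. Let
$$E=\{h\in\mathbb R^4:h_1+h_3=h_2+h_4\},\qquad D(h)=h_1+h_3,$$
with indices modulo 4. Consider the four directions
$$c_1=(0,2,1,-1),\quad c_2=(-1,0,2,1),\quad c_3=(1,-1,0,2),\quad c_4=(2,1,-1,0).$$
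All of them have $D(c_\tau)=1$. Put $u=h_1-2h_2$ and $g=u-4h_4$. For $w>0$ define
$$Z_1=\{0\le h_1\le w,\ g\ge0\},\qquad Z_4=\{h_4\le0,\ u\ge-w,\ g\ge0\},$$
$$A_1^0=A_1^1=Z_1\cap\{h_2\ge h_1\},\qquad A_4^1=Z_4\cap\{h_1\ge h_2\},\qquad A_4^0=A_4^1\cap\{h_1\ge0\}.$$
Define $Z_3,Z_2,A_3^b,A_2^b$ by adding 2 to every index, including those in $u$ and $g$. Each $Z_\tau$ is a cylinder in direction $c_\tau$ with three facets. For $b\in\{0,1\}$, let $\Gamma^b$ be the union of the four *arms* $A_\tau^b$.

To each facet $Z$ of $Z_\tau$ we associate the *panel* $Z\cap A_\tau^b$. There is one exception: if $b=0$, $\tau$ is odd and $Z\subset\{h_\tau=0\}$, the panel is $Z\cap\{h_{\tau-1}\le0\}$.

**Proposition 12.** *For $b\in\{0,1\}$:*

1. *distinct arms have disjoint interiors and meet only where $D\le w$;*
2. *the twelve panels are non-overlapping pieces with union $\partial\Gamma^b$;*
3. *on $\{D>w\}$, each arm coincides with its cylinder $Z_\tau$, and each panel with its facet $Z$.*

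We then place many switches so that they share their arms. The placement uses lattice points on spheres, following Behrend (1946) and Ruzsa and Szemerédi (1978). Independent local flips have also been used to construct many triangulated spheres (Nevo et al., 2016).

**Proposition 13.** *For $m\ge3$,* $\;V_{3m^2}(k)=\Omega\big(k^{(3m-10)/(2m+3)}\big)$.

With $m=\lfloor\sqrt{d/3}\rfloor$, the exponent is at least $3/2-13/\sqrt d$. For $d<27$ the lower bound in Theorem 2(4) is trivial.

**Remark 14 (The tropical count).** Write a network as $\max P-\max N$, for sets $P,N$ of affine functions. In the nondegenerate case, Piwek et al. count the edges of the upper hull of $P\cup N$ that join $P$ to $N$. Suppose there are $j\ge1$ such edges.

Keeping only their endpoints does not change the classifier, as in Voronoi editing (Toussaint et al., 1984). To see this, suppose a retained $\nu\in N$ is the largest retained function at a generic positive point. It stays the largest along a generic segment from there to its own cell. That segment crosses the boundary, next to which a retained member of $P$ is largest, a contradiction. Negative points are symmetric.

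Classifiers with tropical count at most $j$ therefore have VC dimension $O(j\log j)$. By Theorem 2, some classifiers with $k$ pieces have tropical count $\Omega(k^{3/2-13/\sqrt d}/\log k)$ in *every* such representation.

## 4 Discussion

Up to dimension three, the piece count of the boundary determines the sample complexity up to one logarithm, and we have found exactly when that logarithm is needed. This covers the setting of the experiments of Piwek et al. In high dimensions, the geometric count understates the sample complexity by a power of $k$. The tropical count avoids this, but only by sometimes being polynomially larger than the number of pieces the boundary needs.

**Limitations and extensions.** (1) We do not know whether $V_d(k)$ is nearly linear for $4\le d\le7$. (2) The limiting exponent is only located between $3/2$ and $2$. (3) The pieces in Propositions 10 and 13 do not overlap, but they need not meet face to face. (4) Our bounds are distribution-free and give no efficient way to minimize $\kappa$.

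## Appendix

We use *Warren's bound*: $M$ real polynomials of bounded degree in $p$ variables realize at most $(C(1+M/p))^p$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995).

The *trace* of $S$ on a sample $X$ is $S\cap X$. In the upper bounds we fix a sample of size $N$ and one classifier for each trace. Generic choices can then be made for all these classifiers at once.

### Proof of Proposition 3

Let $F$ be one of $k$ non-overlapping pieces of $S$. No other piece meets the relative interior of $F$. Otherwise flatness would force the two pieces to be coplanar and to overlap.

Every relative boundary point of $F$ lies in another piece, because $F$ alone does not disconnect a small ball around it. So each facet of $F$ shares a $(d-2)$-dimensional set with another piece. One piece cannot do this for two facets, since by convexity it would meet the relative interior of $F$. Hence $F$ has fewer than $k$ facets, and $k^2$ affine functions describe $\partial S$.

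A sample point on a piece belongs to $S$. From every other sample point, shoot a ray in a fixed generic direction. The far ends of these rays all have the same label, and the label changes at each piece crossed. The trace is therefore determined by one bit and the signs of $O(Nk^2)$ polynomials of degree at most two in $O(k^2)$ coefficients. If the sample is shattered, then $2^N\le(CN)^{O(k^2)}$, so $N=O(k^2\log k)$. ∎

### Proof of Proposition 5

Triangulate the part of $S$ in a large triangle containing $X$, using $O(k)$ vertices, edges and triangles. Enclose the sample points of each open cell in a triangle close to a compact part of that cell. This shows that the trace is cut out by $r=O(k)$ pairwise disjoint triangles. We may assume that their vertices are in general position and that no line through two vertices meets $X$.

Miller (1986) proved the following. Take a planar triangulation with $\nu$ vertices and face weights of total 1, none exceeding $2/3$. Then there is a simple cycle of length at most $\sqrt{8\nu}$ with weight at most $2/3$ on each side.

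If $r\ge2$, extend our triangles to a triangulation with $3r+3$ vertices and give each of them weight $1/r$. The cycle splits both the triangles and the sample. Recurse on each side.

We obtain a binary tree with $r$ leaves, whose shape costs $O(r)$ bits. Node $v$ has $r_v$ triangles and a sample $X_v$. Given $X_v$, Warren's bound and crossing parity show that its split can be encoded in $O(\sqrt{r_v}\log(2+|X_v|))$ bits. At a leaf, the same bound encodes the trace of the single triangle.

Nodes with $(3/2)^i\le r_v<(3/2)^{i+1}$ are pairwise incomparable in the tree. There are thus at most $r(2/3)^i$ of them, and their samples are disjoint. By concavity, the total code length is
$$O\Big(\sum_{i\ge0}r\,(2/3)^{i/2}\log\big(2+(3/2)^iN/r\big)\Big)=O\big(k\log(2+N/k)\big).$$
If $X$ is shattered, some trace needs $\Omega(N)$ bits. Hence $N=O(k)$. ∎

### Proof of Proposition 7

Consider the arrangement of the given planes. Being flat and being common are constant on each open face, and both are open conditions on each boundary. Call a height *regular* if no vertex has that height. Subscripts of $S$ are read modulo 2.

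**Step 1: differences form cycles.** Fix a regular height. A *defect* of $S_i$ is a connected component of the set of non-common points on a chord of $S_i$. An endpoint of a defect is a *head* if it lies in the chord, and a *tip* otherwise. Every chord has a common point, so every defect has at least one head and at most one tip.

Let $x$ be a head of a defect of $S_i$ in the plane $H$. It is a limit of common points, so $x\in\partial S_{i+1}$. It is not flat for $S_{i+1}$, since otherwise it would be common.

As $x$ is not a vertex, $S_{i+1}$ is locally a union of wedges around a line through $x$. This union is not a half-space, so its boundary contains a half-plane outside $H$. Hence a chord of $S_{i+1}$ in a different plane ends at $x$. Its points near $x$ are not in $\partial S_i$. Thus $x$ is the tip of a defect of $S_{i+1}$ in a different plane.

A head is flat for exactly one of the two classifiers, so it determines its defect. Therefore
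$$\#\text{defects}\le\#\text{head points}\le\#\text{tip points}\le\#\text{defects},$$
and equality holds throughout. Every defect is a half-open segment from its tip to its head, and the defects join head to tip in cycles.

Such a cycle is described by a periodic sequence of planes $(H_r)_{r\in\mathbb Z}$. Let $x_r(t)$ be the point of the line $H_r\cap H_{r+1}$ at height $t$. It is an affine function of $t$. Call the sequence *alive* at a regular height $t$ if $(x_{r-1}(t),x_r(t)]$ is a defect of $S_r$ in $H_r$ for every $r$. This property is constant between consecutive vertex heights.

**Step 2: all sides vanish together.** Let $t^*$ be an endpoint of an interval of regular heights on which the sequence is alive. Write $x_r^*=x_r(t^*)$ and $I_r=(x_{r-1}^*,x_r^*]$. Passing to the limit gives two facts:

- $x_{r-1}^*$ is a non-flat point of $\partial S_r$;
- $I_r$ contains no common point.

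Suppose $I_r\ne\emptyset$. All but finitely many of its points lie in open two-dimensional faces of the arrangement. These points are flat for $S_r$, being limits of flat points of the same face. So a chord $J_r$ of $S_r$ starts at $x_{r-1}^*$ and runs towards $x_r^*$. This chord contains a common point, which cannot lie in $I_r$. Hence
$$I_r\subset J_r,\quad\text{and } J_r\text{ has a common point beyond }x_r^*.\tag{1}$$

In particular, $x_r^*$ is flat for $S_r$. But $x_{r+1}^*$ is not flat for $S_{r+2}=S_r$, so $I_{r+1}\ne\emptyset$. Either all the $I_r$ are nonempty, or all are empty. In the second case we say that the sequence *collapses* at $t^*$.

**Step 3: without a collapse, the sequence stays alive.** Suppose all the $I_r$ are nonempty. Choose $y\in I_0$ in an open two-dimensional face. This face consists of non-common flat points of $S_0$ and extends to the other side of $t^*$. There its slices lie in the 0th defect of some alive sequence, whose data we mark with primes.

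The point $y$ lies in $[x_{-1}'^*,x_0'^*]$ and is flat for $S_0$, so $y\in I_0'$. By Step 2, all the $I_r'$ are nonempty.

Suppose $p\in I_r\cap I_r'$. Then $J_r=J_r'$, and so $H_r=H_r'$. The point $x_{r-1}'^*$ is an end of $J_r$ with no common point between it and $p$. By (1), it must be $x_{r-1}^*$. This point then lies in $I_{r-1}\cap I_{r-1}'$.

By downward induction from $r=0$ and periodicity, the two sequences coincide. So our sequence is alive on the other side of $t^*$.

**Step 4.** Suppose $S_0\ne S_1$. A bounded classifier is determined by its boundary, so some open two-dimensional face lies in exactly one of the two boundaries. Step 1 then gives a sequence alive at some height $t_0$.

By Step 3 and boundedness, the sequence collapses both at a height above $t_0$ and at a height below $t_0$. The affine function $x_1(t)-x_0(t)$ thus has two zeros but is nonzero at $t_0$. This is impossible. ∎

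### Proof of Proposition 8

Intersect each classifier with a generic large cube containing the sample. On each face of the cube, the section is bounded by at most $k$ non-crossing segments and the sides of the square. It can therefore be cut into $O(k)$ triangular pieces.

We may thus assume that each classifier is bounded and nonempty and has $k'=O(k)$ pieces. We count traces separately for each $k'$. Choose a height that is generic for the planes of the pieces and makes no edge of a piece horizontal.

**Marks.** For a piece $F$, let $a$ and $b$ be its lowest and highest points, and let $p$ be a relative interior point. Let $\gamma_F=(a,p]\cup[p,b)$, a path in the relative interior of $F$.

Every chord meets some $\gamma_F$. Indeed, a chord shares a segment with some piece $F$, and this segment meets the relative interior because no edge is horizontal. The chord then contains the whole horizontal slice of the relative interior of $F$, and this slice meets $\gamma_F$.

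Encode $F$ by six affine functions:

- one whose nonnegative set is the side of $F$;
- two whose zero sets cut the lines $ap$ and $pb$ out of the plane of $F$;
- three whose zero sets cut $a$, $p$ and $b$ out of these lines.

Choose the auxiliary planes so that the height remains generic.

**Types.** The *type* of the resulting list records:

- the signs of all minors of its coefficient matrix;
- the order of the vertices of its arrangement by height;
- the signs of its functions on the sample.

These are determined by the signs of $O(k^6+kN)$ polynomials of degree at most six in $O(k)$ variables. So there are at most $(C(k^5+N))^{O(k)}$ types.

We claim that the type determines the trace. Let $S$ and $S'$ have lists of the same type. The signs of the minors determine which sign vectors occur as faces of the arrangement (Björner et al., 1999, Chapter 3). So the faces of the two arrangements correspond, and the correspondence preserves incidence and boundedness.

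Let $S''$ be the union of those closed cells in the arrangement of $S$ that correspond to cells of $S'$. Then $S''$ is bounded and has the same trace as $S'$. The correspondence takes flat faces of $S'$ to flat faces of $S''$, preserving sides, and takes each $\gamma_{F'}$ to $\gamma_F$. So every point of every $\gamma_F$ is common to $S$ and $S''$.

Which bounded faces a horizontal plane meets depends only on its position in the order of vertex heights. Hence the chords of $S''$ correspond to those of $S'$, and each meets some $\gamma_F$. Proposition 7 gives $S=S''$, which proves the claim.

A shattered sample therefore satisfies $2^N\le(C(k^5+N))^{O(k)}$, so $N=O(k\log k)$. ∎

### Proof of Proposition 9

Take arbitrary bits $b(i,u,v)$, indexed by $i\in[m]$, $u\in\{0,1\}^{i-1}$ and $v\in\{0,1\}^{m-i}$. There are $m2^{m-1}$ of them. For $x\in\{0,1\}^m$, define $y=y(x)\in\{0,1\}^m$ by
$$y_{m+1-i}=x_i+b(i,\,x_1\dots x_{i-1},\,y_1\dots y_{m-i})\pmod 2,\qquad i=m,\dots,1.$$

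If $x$ and $x'$ first differ at position $i$, then $y(x)$ and $y(x')$ differ at some position at most $m+1-i$. So, for fixed $x_1\dots x_i$, the map $x_{i+1}\dots x_m\mapsto y_1\dots y_{m-i}$ is injective, hence bijective. It follows that $b(i,u,v)=1$ exactly when some $x$ has prefix $u0$ and $y(x)$ has prefix $v1$.

For a string $x$, put $\bar x=\sum_jx_j10^{-j}$. Strings that first differ at position $i$ have values at least $\frac89 10^{-i}$ apart. A string and its prefix of length $i$ have values at most $\frac19 10^{-i}$ apart. Define the triangular prism
$$P_x=\Big\{(X,Y,\lambda):\ |X-\bar x|\le\tfrac\lambda4,\ \ \lambda\le1,\ \ |Y-\lambda\bar y|\le\tfrac14 10^{-m-1}\Big\}.$$

For $x\ne x'$, a common point of $P_x$ and $P_{x'}$ would give $|\bar x-\bar x'|\,|\bar y-\bar y'|\le\frac14 10^{-m-1}$. But this product is at least $(\frac89)^2 10^{-m-1}$. So the prisms are disjoint, and their union has at most $5\cdot2^m$ pieces.

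The point $(\overline{u0},\,10^{-i}\,\overline{v1},\,10^{-i})$ lies in $P_x$ exactly when $u0$ is a prefix of $x$ and $v1$ is a prefix of $y(x)$. Its label is therefore $b(i,u,v)$, and these points are shattered. ∎

### Proof of Proposition 10

For $B\subseteq[n]$, let $\phi_B$ interpolate $x^2$ linearly at $0,2,\dots,2n$ and at the points $2i-1$ with $i\in B$. Outside $[0,2n]$, continue it along the tangents of the parabola. Each $\phi_B$ is convex. It is affine on each of the $2n+2$ *basic intervals* cut out by $0,1,\dots,2n$.

Give $\mathbb R^8$ the coordinates $(x_c,r_c)$ for $c\in[4]$, and call each pair a *factor*. Put
$$\rho_c=\phi_\emptyset(x_c)-r_c,\qquad\sigma_c=\phi_{[n]}(x_c)-r_c,$$
so that $\sigma_c\le\rho_c$. Assign an arbitrary bit $b$ to each open box $\prod_c(2i_c-2,2i_c)$, $i\in[n]^4$, in the $x$ coordinates. Set $b=0$ elsewhere. Define
$$f=\min\Big\{-\sigma_1,\,-\sigma_3,\ \max\big\{\sigma_2,\ \sigma_4,\ \min(-\rho_1,\rho_4),\ \min(-\rho_3,\rho_2),\ \underline{\min(\rho_2,\rho_4)}\big\}\Big\},$$
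where the underlined term is present only when $b=1$.

**Continuity.** On the boundary of a box, $\rho_c=\sigma_c$ for some $c$. If $c$ is even, the underlined term is at most $\sigma_c$. If $c=1$, its minimum with $-\sigma_1$ is at most $\min(-\rho_1,\rho_4)$. The case $c=3$ is symmetric. So the term has no effect there, and $f$ is continuous.

**Values.** Adding $s(1,-1,1,-1)$ to $r$ adds $s$ to $f$. At the point with $x_c=2i_c-1$ and $r_c=x_c^2+\frac12$, we have $\rho_c=\frac12$ and $\sigma_c=-\frac12$. Thus $f=b-\frac12$ there.

**Regions.** For a level $h$, put $\theta_c=(-1)^ch$. Define the conditions
$$C_c:\ \rho_c<\theta_c,\qquad Q_c:\ \sigma_c<\theta_c,\qquad M_c=Q_c\wedge\neg C_c.$$
Each factor is in one of three states: $C_c$, $M_c$ or $\neg Q_c$. Apart from ties, $f>h$ is equivalent to
$$Q_1\wedge Q_3\wedge\big[\neg Q_2\vee\neg Q_4\vee(C_1\wedge\neg C_4)\vee(C_3\wedge\neg C_2)\vee(b\wedge\neg C_2\wedge\neg C_4)\big].$$

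Fix a generic point and increase $h$. The states change one factor at a time, at the levels $(-1)^c\rho_c$ and $(-1)^c\sigma_c$. If $\rho_c=\sigma_c$, regard the two changes as successive, passing through $M_c$. Exactly one change makes the formula false, and $f$ equals its level.

The table says when each change is the decisive one. The four remaining cases follow by adding 2 to all indices.

| Level $h$ | Condition on the other factors | Free factor |
|---|---|---|
| $-\rho_1$ | $M_4\wedge Q_3\wedge[C_2\vee(M_2\wedge M_3\wedge\neg b)]$ | 2 |
| $\rho_4$ | $(C_1\wedge C_2\wedge Q_3)\vee(M_2\wedge M_3\wedge[C_1\vee(M_1\wedge b)])$ | 1 |
| $-\sigma_1$ | $Q_3\wedge[\neg Q_2\vee\neg Q_4\vee(M_2\wedge C_3)\vee(M_2\wedge M_4\wedge b)]$ | 3 |
| $\sigma_4$ | $M_1\wedge Q_3\wedge[C_2\vee(M_2\wedge M_3\wedge\neg b)]$ | 2 |

Fix one of the eight cases, with free factor $e$. Fix basic intervals for the other three factors. Also fix the states of the two factors that are neither free nor decisive. Now $h$ is an affine function, and these restrictions are linear inequalities.

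By the table, the remaining condition is either impossible or one of
$$C_e,\qquad Q_e,\qquad C_e\vee(M_e\wedge b),\qquad C_e\vee(M_e\wedge\neg b).$$
Here $b$ depends only on $x_e$. Each of these conditions therefore reads $\phi_B(x_e)-r_e<\theta_e$ for some $B$, and so defines a convex set.

We obtain at most $8\cdot9\cdot(2n+2)^3$ convex sets, and each generic point lies in exactly one. Their closures are the required regions.

Finally, choose a threshold $t\in(-\frac12,\frac12)$ that is not an extreme value of $f$ on any region. The nonempty sections of the regions by $\{f=t\}$ are non-overlapping pieces of the classifier $\{f\ge t\}$, and they cover its boundary. Hence $V_8(72(2n+2)^3)\ge n^4$. ∎

### Proof of Corollary 11

Take the largest $n$ with $72(2n+2)^3\le q$, and let $N=n^4$. Suppose every function in Proposition 10 has a network with $WL\le U$, where we may assume $2\le U\le N$.

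There are $U^{O(U)}$ such architectures. Each has VC dimension $O(WL\log W)=O(U\log U)$ (Bartlett et al., 2019). Together they realize all $2^N$ sign patterns, so Sauer's lemma gives $N=O(U\log U)$. Hence $U=\Omega(q^{4/3}/\log q)$. ∎

### Proof of Proposition 12

Let $\Pi=\{h_1=h_2\}=\{h_3=h_4\}$, and recall that $D=h_2+h_4$. We omit the superscript $b$ when it is irrelevant.

1. On $A_1$ we have $4h_4\le h_1-2h_2\le0$. Hence $h_4\le0$ on $A_1\cup A_4$, and symmetrically $h_2\le0$ on $A_3\cup A_2$. These two unions thus meet only where $D\le0$. On $A_1\cap A_4$ we have $D\le h_2=h_1\le w$, and $A_3\cap A_2$ is symmetric.

   Moreover, $A_1\cap A_4$ and $A_4\cap A_2$ lie in $\Pi$, and $A_1\cap(A_2\cup A_3)$ lies in $\{h_1=h_2=0\}$. By symmetry, distinct arms meet only in $\Pi$.

2. On $\Pi$ use the coordinates $p=h_1$ and $q=h_4$. Both $A_1$ and $A_4^0$ have the section $M=\{0\le p\le w,\ 4q\le-p\}$. The section of $A_4^1$ is $M\cup\{p\le0,\ q\le0\}$. The sections of $A_3$ and $A_2$ are obtained by exchanging $p$ and $q$.

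   So $A_1\cup A_2$ and $A_3\cup A_4$ have equal sections. They lie on opposite sides of $\Pi$, so $\Pi$ contains no two-dimensional part of $\partial\Gamma^b$. The boundary thus consists of the other facets of the arms. Their relative interiors avoid $\Pi$, so they are flat and pairwise disjoint.

   For $b=1$ these facets are the panels. For $b=0$ there is also the facet $\{h_1=0,\ h_2\le0,\ h_4\le0\}$ of $A_4^0$, and its symmetric copy. Together with the facet $\{h_1=0,\ 0\le h_2\le-2h_4\}$ of $A_1$, it forms the exceptional panel. Points of the seam $\{h_1=h_2=0,\ h_4<0\}$ have $h_3<0$, so they lie outside $A_3\cup A_2^0$. Near them $\Gamma^0=\{h_1\ge0\}$, so they are flat.

3. We check that a point of a cylinder violating one of the additional inequalities has $D\le w$.
   - On $Z_1$, if $h_2\le h_1$, then $D\le(h_1+2h_2)/4\le w$.
   - On $Z_4$ we have $2h_2\le h_1+w$. So either of $h_1\le h_2$ and $h_1\le0$ gives $D\le h_2\le w$.
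   - On $Z_1\cap\{h_1=0\}$, if $h_4\ge0$, then $D\le-h_4\le0$. ∎

### Proof of Proposition 13

**Step 1: sites and tubes.** Identify $\mathbb R^{3m}$ with the space of quadruples $z=(z_1,\dots,z_4)$ of vectors in $\mathbb R^m$ satisfying $z_1+z_3=z_2+z_4$. Write $a(z)$ for this common sum.

For large $n$, at least half of the triples $z_1,z_2,z_3\in[n]^m$ are linearly independent. The vector $(|z_1|^2,\dots,|z_4|^2,|a(z)|^2)$ takes $O(n^{10})$ values. It is therefore constant on a set $\Sigma$ of $\Omega(n^{3m-10})$ independent triples, which we call *sites*. Each $\langle z_\tau,a(z)\rangle$ is then a constant $\beta_\tau$ on $\Sigma$.

For $s\in\Sigma$, define an affine map to $E$ by
$$\varphi_s(z)=\big(\beta_\tau-\langle s_\tau,a(z)\rangle\big)_{\tau\in[4]}.$$
It is surjective by independence, and $\varphi_s(s)=0$.

A *$\tau$-tube* is a nonempty intersection of $\Sigma$ with a translate of $c_\tau\otimes\mathbb R^m$. There are $O(n^{2m})$ tubes. Suppose $s$ and $s'=s+c_\tau\otimes\alpha$ are sites. Since $a(s')=a(s)+\alpha$ and $|a(s')|=|a(s)|$, we get
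$$\varphi_s(z)-\varphi_{s'}(z)=\langle\alpha,a(z)\rangle\,c_\tau,\qquad\varphi_s(s')=\tfrac12|\alpha|^2c_\tau.\tag{2}$$

The convex hulls of distinct tubes meet only in common sites. For equal $\tau$, they lie in disjoint affine subspaces. Otherwise let $p$ lie in the hulls of a $\sigma$-tube $T$ and a $\tau$-tube $T'$, with $\sigma\ne\tau$. The coordinate $z_\sigma$ is constant on $T$, so $p_\sigma$ lies on the sphere containing the $\sigma$-coordinates of all sites. The same coordinate is injective on the affine hull of $T'$. Strict convexity of the sphere gives $p\in T'$, and hence $p\in T$.

**Step 2: thickening.** Distances below are in the maximum norm. By (2), there is an $L$ such that
$$\|s'-s\|<L\,D(\varphi_s(s'))$$
for all distinct sites $s,s'$ of a common tube. Choose $\eta>0$ so small that:

- these inequalities persist when $s'$ moves by at most $\eta$;
- any two disjoint sets among the sites and the hulls of tubes are more than $2\eta$ apart.

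Put $\delta=\eta/(2L(m+1))$, and define
$$\Omega_s=\{z:\|z-s\|\le L(D(\varphi_s(z))+\delta)\},\qquad K_T=\big(\operatorname{conv}T+[-\eta,\eta]^{3m}\big)\cap\bigcap_{s\in T}\Omega_s.$$
Within distance $\eta$ of a site $s\in T$, the polytope $K_T$ coincides with $\Omega_s$.

The polytope $K_T$ has $O(n^{3m})$ facets. Each $\Omega_s$ contributes at most $6m$. The Minkowski sum has the same normal fan as the lattice polytope $\operatorname{conv}T+[-1,1]^{3m}$. That polytope has surface area $O(n^{3m-1})$, and each of its facets has area at least $1/(3m-1)!$.

**Step 3: products.** Now pass to $(\mathbb R^{3m})^m$. Taking products multiplies the numbers of sites but only adds the numbers of facets.

From here on, a site is a tuple $s=(s^1,\dots,s^m)\in\Sigma^m$, and a $\tau$-tube is a product of $m$ $\tau$-tubes. Let $\Omega_s$ and $K_T$ be the corresponding products, and put $\varphi_s(x)=\sum_j\varphi_{s^j}(x^j)$. There are $\Omega(n^{3m^2-10m})$ sites and $O(n^{2m^2})$ tubes. Each $K_T$ still has $O(n^{3m})$ facets.

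Let $U_s$ be the open ball of radius $\eta$ about $s$. These balls are disjoint, and the following hold.

- **(a)** For $s,s'$ in a $\tau$-tube, $\varphi_s-\varphi_{s'}$ takes values in $\mathbb Rc_\tau$.
- **(b)** $K_T$ and $K_{T'}$ are disjoint unless $T$ and $T'$ share a site. In $U_s$, the set $K_T$ coincides with $\Omega_s$ if $s\in T$, and is empty otherwise.
- **(c)** If $s\in T$, $x\in K_T$ and $D(\varphi_s(x))\le\delta$, then $x\in U_s$.

Properties (a) and (b) hold factor by factor. For (c), each summand $D(\varphi_{s^j}(x^j))$ is at least $-\delta$, so each is at most $m\delta$. Hence $\|x^j-s^j\|\le L(m+1)\delta<\eta$.

**Step 4: the classifiers.** The switch scales linearly with $w$, and each $\varphi_s$ is open. So we can fix $w\le\delta$ such that every arm and panel has a relative interior point in $\varphi_s(U_s\cap\operatorname{int}\Omega_s)$, for every $s$.

Choose an arbitrary bit $b(s)$ for each site. Let $T$ be a $\tau$-tube, and let $W$ be the arm $A_\tau$ or one of its three panels. Its *lift* is the convex polytope
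$$W_T=K_T\cap\bigcap_{s\in T}\varphi_s^{-1}\big(W^{b(s)}\big).$$
Let $S$ be the union of the lifted arms. We describe $S$ locally.

*Inside $U_s$.* By (b), only the four tubes through $s$ are present. Let $T$ be one of them and let $s'\in T\setminus\{s\}$. By (c), $D\circ\varphi_{s'}>w$ on $K_T\cap U_s$. By Proposition 12(3), the constraint from $s'$ only requires membership in a cylinder. By (a), this follows from the constraint from $s$. So in $U_s$,
$$W_T=\Omega_s\cap\varphi_s^{-1}(W^{b(s)}),\qquad S=\Omega_s\cap\varphi_s^{-1}(\Gamma^{b(s)}).\tag{3}$$

*Outside the balls.* Let $x$ lie in the lifted arm of a $\tau$-tube $T$ and in no ball. By (c), $D\circ\varphi_s>w$ near $x$ for all $s\in T$. By (b) and Proposition 12(1), no other lifted arm contains $x$. So near $x$, for any $s\in T$,
$$S=K_T\cap\varphi_s^{-1}(Z_\tau),\tag{4}$$
and the lifted panels are the preimages in $K_T$ of the facets of $Z_\tau$.

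**Step 5: counting pieces.** By (3) and the choice of $w$, the lifted arms are full-dimensional, so $S$ is a classifier. For the same reason, each lifted panel has codimension one and meets $\operatorname{int}K_T$. By convexity, its whole relative interior lies in $\operatorname{int}K_T$. Formulas (3) and (4), with Proposition 12(2), show that the lifted panels are non-overlapping pieces.

Call a facet of a lifted arm a *wall* if it lies in the boundary of the corresponding $K_T$. Near a relative interior point of a wall, the lifted arm and $K_T$ are the same half-space. By (3) and (4), $S$ lies between them there, so the point is flat. Distinct walls do not overlap, because the lifted arms have disjoint interiors. Walls do not overlap lifted panels, because the polytopes $K_T$ agree locally wherever lifted arms meet.

By (3) and (4), every generic point of $\partial S$ lies on a lifted panel or a wall. Taking closures, these pieces cover $\partial S$. Thus
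$$\kappa(S)=O(n^{2m^2+3m}).$$

**Step 6: shattering.** For each site, choose $x_s\in U_s\cap\operatorname{int}\Omega_s$ such that $\varphi_s(x_s)$ is a small positive multiple of $(-1,-1,-1,-1)$. This vector lies in $A_4^1$. It does not lie in $\Gamma^0$, every point of which has $h_1\ge0$ or $h_3\ge0$.

By (3), $x_s\in S$ exactly when $b(s)=1$. So $\Omega(n^{3m^2-10m})$ points are shattered by classifiers with $O(n^{2m^2+3m})$ pieces, which gives the stated exponent. ∎
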